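# The Price of Tuning: When Temporal Personalized PageRank Meets Query-Time Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal personalized PageRank (T-PPR) selects the $k$ past interactions that the Zebra framework feeds to a temporal graph neural network. Zebra's single-scan algorithm keeps $k$ entries per node, but both T-PPR parameters must be fixed before the scan. We determine, up to logarithmic factors, the memory needed to choose them afterwards from a fixed closed box inside $(0,1)^2$.

For large $k$, $n\ge k^3$ nodes and streams of polynomial length, approximate top-$k$ queries take $\tilde\Theta(k^{3/2})$ words per node in the worst case if one parameter is free, and $\tilde\Theta(k^2)$ if both are. The lower bounds hold for randomized algorithms, undirected streams, any constant approximation factor and arbitrarily small boxes. An ensemble of exact top lists, with parameters and lengths fixed in advance, needs $\Theta(k^2)$ and $\Theta(k^3)$ entries, respectively.

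These bounds count arbitrarily small scores. Suppose instead that scores below $\varepsilon\le k^{-C}$ may be ignored, for a large constant $C$, and let $L=\min\{k,\ln(1/\varepsilon)\}$. Then each free parameter costs a factor $\sqrt L$, up to powers of $\log L$, against a factor $L$ for ensembles.

## 1 INTRODUCTION

Models for dynamic graphs must decide which parts of a long history to read. Zebra, by Li et al. [12], ranks the history of a node by T-PPR and aggregates the top $k$ entries. Its algorithm SANTA maintains approximate top-$k$ dictionaries in one scan of the interaction stream.

T-PPR depends on a termination probability $\alpha$ and a decay factor $\beta$, and the best choice varies between datasets. SANTA and its error bounds apply to one pair $(\alpha,\beta)$, so trying another pair requires another scan. To reduce tuning, Zebra maintains a small ensemble of pairs [12, Section 4.2]. This works well in its experiments, but no guarantee is given for pairs outside the ensemble.

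This leads to the following question: *how much must a single scan remember if $\alpha$ and $\beta$ are revealed only with the query?*

A lower bound faces two obstacles. **First**, a small change of parameters must replace much of the top $k$, by a margin that survives approximation. This takes long temporal paths, whose interactions and side branches themselves compete for the top $k$ positions. **Second**, the construction must be repeated for a constant fraction of all nodes, so it cannot use fresh nodes with empty histories. We overcome both obstacles with periodic interactions on small stars. Arranged in a tree, they send the walk to different parts of the history for different parameters.

Let $d\in\{1,2\}$ be the number of free parameters. Under the assumptions in the abstract, our contributions are as follows.

- We prove that every single-scan algorithm needs $\Omega(kL^{d/2})$ words per node, with $L$ capped at $k/\ln k$ when $d=2$ (Theorem 7).
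- We prove that the smallest fixed ensemble of exact lists that serves all parameters has $\Theta(kL^d)$ entries. With a constant number of members, some list must have length $ke^{\Omega(L)}$ (Theorem 8).
- We show that only $O(kL^{d/2})$ temporal nodes ever enter a given node's top $k$ with a score above $\varepsilon$. This is tight up to constants, apart from the same cap (Theorem 9).
- We give a single-scan sketch with $O(kL^{d/2}\log^3L)$ words per node that handles all parameters simultaneously (Theorem 11).

**Table 1: Worst-case bounds per node for $\varepsilon=0$.**

| | Parameters fixed | One free | Both free |
|---|---|---|---|
| Words of memory | $\tilde O(k)$ | $\Omega(k^{3/2})$, $\tilde O(k^{3/2})$ | $\Omega(k^2/\log k)$, $\tilde O(k^2)$ |
| Union of all top-$k$ sets | $O(k)$ | $\Theta(k^{3/2})$ | $\Omega(k^2/\log k)$, $O(k^2)$ |
| Entries of a fixed ensemble | $O(k)$ | $\Theta(k^2)$ | $\Theta(k^3)$ |

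These are asymptotic worst-case results about neighbor selection. We make no claim about predictive accuracy, and the sketch is designed for space rather than speed.

Section 2 defines the problem and Section 3 builds the hard streams. Sections 4 and 5 give the lower and upper bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Temporal Personalized PageRank

A stream consists of undirected interactions between distinct nodes of an $n$-node graph, with timestamps $1,2,\dots$. A *temporal node* is a pair $(y,t)$. Its temporal neighbors are the pairs $(z,t')$ such that $y$ and $z$ interacted at time $t'<t$.

**Definition 1 (T-PPR [12]).** Let $\lambda=(\alpha,\beta)$. At each temporal node, a walk stops with probability $\alpha$. Otherwise it moves to the $i$-th most recent temporal neighbor with probability proportional to $\beta^i$, or is lost if there is none. Start the walk from a node $v$ just after the latest interaction in the stream. The value $\pi^\lambda_v(x)$ is the probability that it stops at $x$, where $x$ ranges over temporal nodes other than the start.

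We write $\theta_j$ for the $j$-th largest value, and omit $v$ and $\lambda$ when they are clear.

### 2.2 Tunable Top-k Queries

Fix a box $\Lambda=[\alpha_0,\alpha_1]\times[\beta_0,\beta_1]\subset(0,1)^2$ with rational corners. Its dimension $d\in\{0,1,2\}$ is the number of free parameters. Fix also $k$ and a floor $\varepsilon\ge0$, and put
$$L=\min\{k,\ln(1/\varepsilon)\}.$$
We assume $L\ge2$. The top-$k$ query of [12] has no floor, which corresponds to $\varepsilon=0$ and $L=k$.

A single-scan algorithm reads the stream once and then answers queries $(v,\lambda)$, with $\lambda\in\Lambda$, from its memory. A word has $\Theta(\log n)$ bits. We prove lower bounds for a weak notion of correctness and upper bounds for a strong one, modeled on [16].

**Definition 2 (Answers).** Let $A>1$ and $0<\delta<1$ be constants.

- A set of at most $k$ temporal nodes is *$A$-valid* if either $\theta_k\le\varepsilon$ or at least $k/2$ of its members have value at least $\theta_k/A$.
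- A list of distinct $x_1,\dots,x_k$ with estimates $\hat\pi(x_j)$ is *$\delta$-accurate* if, whenever $\theta_j>\varepsilon$, both $\pi(x_j)\ge(1-\delta)\theta_j$ and $|\hat\pi(x_j)-\pi(x_j)|\le\delta\pi(x_j)$.

**Definition 3 (Covering Ensemble).** An ensemble is a finite list of pairs $(\lambda_e,K_e)$ with $\lambda_e\in\Lambda$. Its size is $\sum_eK_e$. It is *covering* if, for every stream and query $(v,\lambda)$, the union of the exact top-$K_e$ sets of the vectors $\pi_v^{\lambda_e}$ contains an $A$-valid answer.

The positive constants $c,C$ and those in asymptotic notation may depend on $\Lambda$, $A$ and $\delta$. The lower bounds assume, for a sufficiently large constant $C_0$, that
$$d\in\{1,2\},\qquad k\ge C_0,\qquad \varepsilon\le k^{-C_0}.\tag{$\star$}$$

### 2.3 The State Graph

An interaction $\{y,z\}$ at time $t$ creates a *state* for each endpoint. Let $u$ be the state of $y$, put $x_u=(z,t)$, and suppose that this is the $s$-th interaction of $y$. Let $u'$ and $u''$ be the latest earlier states of $y$ and $z$. The decomposition theorem [12, Theorem 4] reads
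$$\pi_u=a_s\pi_{u'}+b_s\pi_{u''}+\alpha b_s\mathbf 1_{x_u},\qquad a_s=\frac{\beta-\beta^s}{1-\beta^s},\quad b_s=\frac{(1-\alpha)(1-\beta)}{1-\beta^s}.\tag{1}$$
Missing states contribute zero, and $\pi_v$ is the vector of the latest state of $v$.

Draw arcs $u\to u'$ and $u\to u''$ of weights $a_s$ and $b_s$, and an exit arc $u\to x_u$ of weight $\alpha b_s$. A *route* is a path that ends with an exit arc, and its weight is the product of its arc weights. Then $\pi_u(x)$ is the total weight of the routes from $u$ to $x$.

There is a rational constant $\kappa>0$ such that, on $\Lambda$, every arc has weight at least $\kappa$ and $a_s+b_s\le1-\kappa$. The logarithms of the arc weights are analytic and bounded on a fixed complex neighborhood of $\Lambda$, uniformly in $s$. Hence the logarithm of a product of at most $\ell$ arc weights has first and second derivatives $O(\ell)$ on a slightly smaller neighborhood.

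**Lemma 1.** *For every source, the following hold.*

1. *If $\theta_j>0$, then $\theta_j\ge\kappa^j$.*
2. *$\sum_{j>k}\theta_j\le3k\theta_k/\kappa^2$.*
3. *For every set $X$, integer $\ell\ge1$ and $\lambda,\lambda'\in\Lambda$,*
$$\pi^\lambda(X)\le e^{C\ell|\lambda-\lambda'|}\,\pi^{\lambda'}(X)+(1-\kappa)^\ell/\kappa.$$

*Proof.* (1) If $j$ states are reachable, then $j$ states are reachable within $j-1$ arcs. Each gives a route of weight at least $\kappa^j$.

(2) Let $S$ be the set of states of the top $k$ temporal nodes. The paths to any one state outside $S$ have total weight at most $\theta_k/\kappa$. Cut each path that ends outside $S$ at the first state after its last visit to $S$, or at the source if it avoids $S$. There are at most $2k+1$ possible cut states, all outside $S$. The continuations from each have total weight at most $\sum_i(1-\kappa)^i=1/\kappa$.

(3) Routes of length at most $\ell$ change weight by at most the stated factor. Longer routes have total weight at most $(1-\kappa)^\ell/\kappa$. □

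By part 1, every $\theta_j>\varepsilon$ with $j\le k$ is at least
$$\varepsilon_0:=\max\{\varepsilon,\kappa^k\}\ge e^{-O(L)}.$$

## 3 FROM INTERACTIONS TO PARAMETER SELECTORS

In this section, we construct a history in which many disjoint groups of interactions take turns entering the top $k$. We assume $(\star)$ and write $a=\beta$ and $b=(1-\alpha)(1-\beta)$ for the limits of $a_s$ and $b_s$.

### 3.1 Programs

A *program* is a list of steps, each a pair of *slots*. Slots stand for graph nodes, and steps stand for interactions in reverse chronological order. Initially a root slot has mass $1$ and all others have mass $0$.

A step $(y,z)$ with current masses $q_y,q_z$ creates two *items*. One is named $z$ and has *score* $\alpha bq_y$, and the other is named $y$ and has score $\alpha bq_z$. The step then updates
$$(q_y,q_z)\leftarrow(aq_y+bq_z,\;bq_y+aq_z).$$

We use two gadgets. Each has an input slot $y$, and its other slots are new.

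- **Splitter.** Execute $(y,y_1),(y,y_2),(y_1,y_3)$. For input mass $q$, the outputs $y_1$ and $y_2$ each receive $abq$. The second step creates an item of score $\alpha abq$.
- **Wire $W_r(t)$.** Repeat $(y,z_1),\dots,(y,z_r)$ exactly $t$ times. The output is $y$.

Every program ends with *drains*: each slot is paired with its own new partner for $F$ steps. Here $F=\lceil C(k+\ln s_0)\rceil$, where $s_0$ is the number of preceding steps and $C$ is large. We count a drain as part of the last gadget that used its slot.

**Lemma 2 (Realization).** *Assign distinct graph nodes to the slots. Append the program, reversed, to a stream in which each assigned node already has at least $F$ interactions. For every $\lambda\in\Lambda$, the T-PPR value of each item from the root is within a factor $2$ of its score, and every other temporal node has value below $e^{-k}$. This remains true until the root interacts again.*

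*Proof.* By (1), path weights obey the mass update with $a_s,b_s$ in place of $a,b$. Since $s>F$, the ratios of corresponding weights are $1+O(\beta^F)$. The program has $O(s_0F)$ steps, so the accumulated factor lies in $[1/2,2]$. At most $(1-\kappa)^F<e^{-k}$ of the mass survives the drains and reaches older interactions. Later interactions are unreachable from the root. □

A *block* is a composition of $O(1)$ gadgets with a single input. Total mass never increases, and each drain step multiplies the mass of its pair by $a+b\le1-\kappa$. Consider a block with input mass $q$ and $s$ steps outside its drains. It has no item of score at least $\tau$ if $q<\tau$. Otherwise the number of such items is
$$O\bigl(s+1+\ln(q/\tau)\bigr).\tag{2}$$

### 3.2 Wire Analysis

**Key Intuition.** A long wire uses only $O(1)$ slots, so it has only $O(1)$ side branches. Its loss of mass depends on $\lambda$ in a way that varies with $r$. Combining wires therefore lets us prescribe affine functions of suitable coordinates on $\Lambda$.

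For $r\in\{1,2,3\}$, let $\rho_r$ be the unique solution in $(a^{1/r},1)$ of
$$(\rho-a)(\rho^r-a)=b^2.\tag{3}$$
It exists because the left side increases from $0$ to $(1-a)^2>b^2$ on this interval. Put $g_r=-r\ln\rho_r>0$.

**Lemma 3.** *The wire $W_r(t)$ multiplies the mass of $y$ by $\exp(\chi_r-tg_r+O(e^{-ct}))$, uniformly on $\Lambda$. The function $\chi_r(\lambda)$ is bounded and independent of $t$.*

*Proof.* Write $\rho=\rho_r$ and $u=(\rho-a)/b$. Then $a+bu=\rho$, and (3) gives $b+au=\rho^ru$. Let $x$ be the vector with $1$ on $y$ and $u\rho^{i-1}$ on $z_i$. Starting from $x$, step $i$ leaves $\rho^i$ on $y$ and multiplies the mass of $z_i$ by $\rho^r$. So the matrix $M$ of one period satisfies $Mx=\rho^rx$.

The matrix $P=\rho^{-r}\operatorname{diag}(x)^{-1}M\operatorname{diag}(x)$ is stochastic. Its row and column indexed by $y$ are positive, so $P^2$ is positive, uniformly on the compact set $\Lambda$. Hence $(P^t)_{yy}$ is bounded away from zero and converges at a uniform geometric rate. Finally, $(M^t)_{yy}=e^{-tg_r}(P^t)_{yy}$. □

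Define $\mu_1=g_1/g_2$ and $\mu_2=g_3/g_2$. Let $\mu=\mu_1$ if $d=1$, and $\mu=(\mu_1,\mu_2)$ if $d=2$.

**Lemma 4.** *The image $\mu(\Lambda)$ contains a closed $d$-dimensional cube $W$ of positive side length.*

*Proof.* The map $(\alpha,\beta)\mapsto(a,b)$ is a diffeomorphism from $(0,1)^2$ onto $\{a,b>0,\ a+b<1\}$, where the $g_r$ are real analytic.

We expand at $b=0$. We have $g_1=-\ln(a+b)$. For $r\ge2$, the implicit function theorem shows that $\rho_r^r$ is analytic in $(a,b^2)$ near $b=0$, with
$$\rho_r^r=a+u_rb^2+O(b^4),\qquad u_r=\frac1{a^{1/r}-a}.$$
Put $\phi=1/(a\ln(1/a))$ and $\psi=(u_2-u_3)\phi$. Then
$$\mu_1=1-\phi b+O(b^2),\qquad\mu_2=1+\psi b^2+O(b^4).\tag{4}$$

- *Both parameters are free.* By (4), the Jacobian determinant with respect to $(a,b)$ is $\phi^3(\psi/\phi^2)'b^2+O(b^3)$. The function $\psi/\phi^2=a\ln(1/a)(u_2-u_3)$ is positive and tends to $0$ as $a\to0$, so it is not constant. Thus the Jacobian is not identically zero. By analyticity it is nonzero somewhere inside $\Lambda$, and the inverse function theorem applies.
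- *Only $\alpha$ is free.* By (4), $\mu_1$ is not constant in $b$ for fixed $a$.
- *Only $\beta$ is free.* For $\rho=(a+b)^{2/3}$ we have $\rho+\rho^2>2(a+b)$, and hence $(\rho-a)(\rho^2-a)<b^2$. So $\rho_2>(a+b)^{2/3}$, which gives $\mu_1>3/4$. As $\beta\to0$ with $\alpha$ fixed, (3) gives $\mu_1\to3/4$. Thus $\mu_1$ is not constant in $\beta$.

In the last two cases, analyticity makes $\mu_1$ nonconstant on every subinterval. □

For a nonnegative integer vector $T=(T_0,\dots,T_d)$, the *link* $T$ consists of $W_2(T_0)$, then $W_1(T_1)$, and then $W_3(T_2)$ if $d=2$. Write $g=g_2$ and $\bar\mu=(1,\mu)$. By Lemma 3, a link changes the logarithm of the mass by
$$\chi-g\langle T,\bar\mu\rangle+O\bigl(e^{-c\min_jT_j}\bigr).\tag{5}$$
Here $\chi(\lambda)$ is bounded and independent of $T$, while $g$ and the $\mu_j$ lie between positive constants.

### 3.3 Payloads

Put $J=\lceil\log_2k\rceil+1$. A *payload* is a complete binary tree of splitters with depths $0,\dots,J-1$. In any tree of splitters, a splitter at depth $i$ is said to have *height* $J-i$.

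Fix $\lambda$ and one *target* payload, whose input mass is $q$. Call an item *heavy* if its score is at least
$$\tau=\alpha(ab)^Jq/(4A).$$
Call an item *low* if it belongs to a splitter of the target of height at most $j_0$. The constant $j_0$ is fixed in the next proof.

**Lemma 5.**

1. *A splitter tree of any depth, with input mass at most $qe^{-\Delta}$ for some $\Delta\ge0$, has $O(ke^{-c\Delta})$ heavy items.*
2. *Suppose that $\tau\ge e^{-L}$ and that at most $k/4$ heavy items lie outside the target. In any realization, every $A$-valid answer for the root at $\lambda$ contains at least $k/8$ low items. These have $\Omega(k)$ distinct names.*

*Proof.* (1) There are $O(k2^{-j})$ splitters of height $j$. The input mass $q'$ of each satisfies
$$\ln(q'/\tau)\le j\ln(1/(ab))-\Delta+O(1).$$
By (2), each has $O(|j|+1)$ heavy items, and none unless $j\ge c\Delta-C$. Summing over these $j$ proves the claim.

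(2) The last level of the target has at least $k$ items of score $4A\tau$. By Lemma 2, $\theta_k\ge2A\tau>\varepsilon$. A valid answer therefore contains $k/2$ temporal nodes of value at least $2\tau>e^{-k}$. By Lemma 2 again, these are heavy items.

Splitters of the target above height $j_0$ have $\sum_{j>j_0}O(kj2^{-j})$ heavy items. Choose $j_0$ so that this is at most $k/8$. At least $k/2-k/4-k/8=k/8$ items of the answer are then both heavy and low. Each splitter of height at most $j_0$ has $O(1)$ heavy items, and each slot occurs in at most two splitters. So these items have $\Omega(k)$ distinct names. □

### 3.4 The Selector

Let $L_1=L$ and $L_2=\min\{L,k/\ln k\}$.

**Theorem 6 (Selector Theorem).** *Under $(\star)$, there is a program with $O(k^2)$ slots, $O(k^3)$ steps and $\Omega(L_d^{d/2})$ disjoint payloads, each of which satisfies the hypotheses of Lemma 5(2) at some parameter in $\Lambda$.*

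*Proof.* We will choose a large constant $\Gamma$ and then a small constant $c_1$. Other constants in this proof do not depend on them until they are chosen. Let $H$ be the largest integer with
$$D:=\Gamma4^H\le c_1L_d.$$
By $(\star)$ we may assume $H\ge1$.

**Construction.** Subdivide $W$ dyadically down to level $H$, and let $\nu_Q$ be the center of a cube $Q$. Put $S(\nu)=(|\nu|^2,-2\nu)$, so that
$$\langle S(\nu),\bar\mu\rangle=|\mu-\nu|^2-|\mu|^2.$$
For $Q$ at level $i$, define coordinatewise
$$T(Q)=\bigl\lfloor D\,(S(\nu_Q)-R2^{-i}\mathbf 1)\bigr\rfloor.$$
If $Q'$ is a child of $Q$, then $|S(\nu_{Q'})-S(\nu_Q)|=O(2^{-i})$. We can therefore fix a constant $R$ so that every coordinate of $T(Q')-T(Q)$ lies in $[D2^{-i},CD2^{-i}]$.

Each cube $Q$ at level $i<H$ gets a block. The block uses $d$ rounds of splitters to produce $2^d$ equal outputs, one for each child $Q'$. That output passes through the link $T(Q')-T(Q)$ and becomes the input of $Q'$. The root slot is the input of $W$, and each cube at level $H$ gets a payload.

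There are $2^{dH}\le k$ payloads, and so $O(k^2)$ slots. There are $O(k^2)$ steps before the drains, and $F=O(k)$. This gives the size bounds.

**Masses.** Let $q_Q$ be the input mass of a cube at level $i$. The link vectors telescope, and the errors in (5) sum to $O(1)$ because $D2^{-i}\ge2^{H-i}$. With $\chi'=\chi+d\ln(ab)$, we obtain
$$\ln q_Q=i\chi'-g\langle T(Q)-T(W),\bar\mu\rangle+O(1).\tag{6}$$

Take the payload of a leaf $Q$ as the target, and choose $\lambda_Q\in\Lambda$ with $\mu(\lambda_Q)=\nu_Q$. At this parameter, every cube $Q'$ at level $i$ satisfies
$$\ln\frac{q_{Q'}}{q_Q}=-gD|\nu_{Q'}-\nu_Q|^2+gDR(2^{-i}-2^{-H})\langle\mathbf 1,\bar\mu\rangle-(H-i)\chi'+O(1).\tag{7}$$
Equation (6) also gives $\ln(1/\tau)=O(D+\ln k)$. Thus $\tau\ge e^{-L}$ when $c_1$ is small and $C_0$ is large.

**Other payloads.** Let $w$ be the side of $W$. For a leaf $Q'\ne Q$, we have $\nu_{Q'}-\nu_Q=w2^{-H}z$ with $z\in\mathbb Z^d\setminus\{0\}$. So (7) equals $-g\Gamma w^2|z|^2+O(1)$. By Lemma 5(1), the number of heavy items in the other payloads is at most
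$$O(k)\sum_{z\ne0}e^{-c\Gamma|z|^2}.$$
Fix $\Gamma$ so that this is at most $k/8$.

**Blocks.** Put $h_i=D2^{-i}+\ln k$. Since $H-i\le D2^{-i}$, equation (7) implies
$$\ln(q_{Q'}/\tau)\le Ch_i-cD|\nu_{Q'}-\nu_Q|^2.$$
By (2), a block at level $i$ has $O(h_i)$ heavy items. It has none unless its center is within $O(\sqrt{h_i/D})$ of $\nu_Q$. Level $i$ therefore contributes
$$O\Bigl(h_i\,\bigl(1+4^ih_i/D\bigr)^{d/2}\Bigr)$$
heavy items.

If $D2^{-i}\ge\ln k$, this is $O(D2^{-i(1-d/2)})$. Otherwise it is $O(\ln^2k)$, because $4^i\le D$. Summing over $H=O(\ln k)$ levels gives $O(D+\ln^3k)$ for $d=1$ and $O(D\ln k+\ln^3k)$ for $d=2$. Both are at most $k/8$ when $c_1$ is small and $k$ is large.

Hence at most $k/4$ heavy items lie outside the target. The number of payloads is $2^{dH}=\Omega(L_d^{d/2})$. □

**Discussion.** Separate paths of length $D$ to all payloads would crowd the top $k$ with their own interactions. In the tree, the payloads share their long links, and most of the short links carry negligible mass at any given parameter.

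## 4 LOWER BOUNDS

### 4.1 Arbitrary Single-Scan Algorithms

**Theorem 7 (Space Lower Bound).** *Assume $(\star)$ and $n\ge k^3$. Suppose that a randomized single-scan algorithm returns an $A$-valid answer with probability at least $2/3$ for each fixed stream and query. Then it uses $\Omega(nkL_d^{d/2}\log n)$ bits in the worst case, even on streams of length $O(n^2)$.*

*Proof.* Take $n$ even, ignoring one node if necessary. First pair up all nodes and let each pair interact $F$ times. Declare half of the nodes to be roots. From the other half, form one pool for each non-root slot of the program in Theorem 6. The pools are disjoint and have a common size $p=\Omega(n/k^2)=\Omega(n^{1/3})$.

For each root $v$ in turn, assign to every non-root slot an independent uniform node from its pool, and append the reversed program. No root interacts after its own round, so Lemma 2 applies to all roots at the end. The stream has length $O(nk^3)=O(n^2)$.

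Let $X_{v,Q}$ record the nodes assigned to the payload of $Q$ in the round of $v$. These variables are independent. Let $Z$ consist of the final memory and the algorithm's random tape. If the memory has $B$ bits, then
$$B\ge\sum_{v,Q}I(Z;X_{v,Q}).\tag{8}$$

Let $Y$ be the answer to $(v,\lambda_Q)$, which is a function of $Z$. Let $E$ be the event that $Y$ mentions at least $ck$ of the nodes in $X_{v,Q}$. By Lemma 5(2), $\Pr[E]\ge2/3$ for a suitable $c$.

If $Y$ and $X_{v,Q}$ were independent, $E$ would have probability at most $2^kp^{-ck}$. Indeed, $Y$ mentions at most $k$ nodes, and any specified $j$ nodes all occur in $X_{v,Q}$ with probability at most $p^{-j}$. The data processing inequality for relative entropy now gives
$$I(Z;X_{v,Q})\ge\tfrac23(ck\log_2p-k)-1=\Omega(k\log n).$$
The sum in (8) has $\Omega(nL_d^{d/2})$ terms. □

**Implication of Theorem 7.** No modification of SANTA that keeps $O(k)$ words per node can answer top-$k$ queries over an interval of decay factors. This holds even if half of each answer may be wrong and no scores are reported.

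### 4.2 Ensembles of T-PPR

**Theorem 8 (Ensemble Size).** *Assume $(\star)$. There is a constant $c_2>0$ such that every covering ensemble satisfies*
$$\sum_{e:\,K_e>c_2k}\ln^d\frac{2K_e}{c_2k}=\Omega(L^d).\tag{9}$$
*The minimum size of a covering ensemble is $\Theta(kL^d)$. A covering ensemble with $O(1)$ members has some $K_e\ge ke^{\Omega(L)}$.*

*Proof.* Let $D=\lfloor c_1L\rfloor$, with $c_1$ small, and let $\Gamma$ be a large constant. A point $\nu\in W$ will be chosen at the end.

Use three rounds of splitters, and index $2d+1$ of the outputs by vectors $\sigma$: the zero vector and the $2d$ signed coordinate vectors. Send output $\sigma$ through the link
$$T^\sigma=\bigl\lfloor RD\mathbf 1+\bigl(D\langle\sigma,\nu\rangle+\Gamma|\sigma|,\,-D\sigma\bigr)\bigr\rfloor,$$
where the constant $R$ makes all coordinates nonnegative. Branch $0$ ends in the target payload. Every other branch ends in a *decoy*, a complete splitter tree that reaches depth $\lceil\log_2\max_eK_e\rceil$. By (5), the input masses of these trees satisfy
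$$\ln(q_\sigma/q_0)=g\bigl(D\langle\sigma,\mu-\nu\rangle-\Gamma\bigr)+O(1)\qquad(\sigma\ne0).\tag{10}$$

**The query needs low items.** Choose $\lambda^*\in\Lambda$ with $\mu(\lambda^*)=\nu$. By (10) and Lemma 5(1), the decoys have at most $k/8$ heavy items for large $\Gamma$. We have $\ln(1/\tau)=O(D+\ln k)$. By (2), the initial splitters and links have $O(D+\Gamma+\ln k)$ heavy items. For small $c_1$ and large $C_0$, this count is at most $k/8$ and $\tau\ge e^{-L}$. By Lemma 5(2), every valid answer at $\lambda^*$ contains low items.

**The ensemble misses them.** At any parameter, a low item has score at most $q_0(ab)^{J-j_0}$. Put $i=\lceil\log_2K_e\rceil$. If the tree of branch $\sigma$ reaches depth $i$, it has at least $K_e$ items of score $\alpha q_\sigma(ab)^{i+1}$. By Lemma 2, list $e$ then contains no low item provided that, at $\lambda_e$,
$$\alpha q_\sigma(ab)^{i+1}>4q_0(ab)^{J-j_0}.\tag{11}$$

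If $K_e\le c_2k$ for a small constant $c_2$, then (11) holds with $\sigma=0$. If $K_e>c_2k$, then (10) shows that (11) holds for some decoy whenever
$$D\,\|\mu(\lambda_e)-\nu\|_\infty\ge C\ln\frac{2K_e}{c_2k}.$$
The points $\nu$ violating this condition have volume $O\bigl(D^{-d}\ln^d(2K_e/(c_2k))\bigr)$. Unless these sets cover $W$, some $\nu$ makes every list miss every low item, and the ensemble is not covering. This proves (9).

Since $\ln^d(2x)=O(x)$ for $x\ge1$, inequality (9) gives size $\Omega(kL^d)$. It also gives the claim about $O(1)$ members.

**A matching ensemble.** Take top-$k$ lists on a grid of mesh $c/L$, and apply Lemma 1(3) in both directions with $\ell=O(L)$. For any constant $\delta'>0$, suitable constants make the values at $\lambda$ and at the nearest grid point agree up to a factor $1+\delta'$ and an additive $\delta'\varepsilon_0$. For small $\delta'$, the list at that grid point is $A$-valid at $\lambda$. □

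## 5 TUNABLE TOP-k T-PPR QUERY

In this section, we show that the selector is essentially the worst case. We first bound the number of relevant temporal nodes, and then give a single-scan algorithm. Derivatives are taken in the $d$ free parameters.

### 5.1 The Joint Receptive Field

For a source $v$, let $U_v$ be the set of $x$ such that $\pi^\lambda_v(x)\ge\theta_k^\lambda$ and $\pi_v^\lambda(x)>\varepsilon$ for some $\lambda\in\Lambda$.

**Theorem 9.** *Every stream satisfies $|U_v|=O(kL^{d/2})$. Under $(\star)$, some stream has $|U_v|=\Omega(kL_d^{d/2})$.*

*Proof.* Exact top-$k$ sets are valid answers, so the lower bound follows from Theorem 6 and Lemma 5(2).

For the upper bound, keep only routes of length at most $\ell=O(L)$, chosen so that the others weigh at most $\varepsilon_0/2$. Let $p_x(\lambda)$ be the remaining value of $x$. If $\lambda_x$ witnesses $x\in U_v$, then $p_x(\lambda_x)\ge\pi^{\lambda_x}(x)/2\ge\theta_k^{\lambda_x}/2$.

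Form $Y\subseteq U_v$ by keeping each element independently with probability $\kappa^2/(14k)$. Condition on $x\in Y$, and apply Lemma 1(2), a union bound and Markov's inequality at $\lambda_x$. With probability at least $1/2$, no other top-$k$ element is kept, and the other kept elements have total value at most $p_x(\lambda_x)$. Hence some $Y$ satisfies
$$\sum_{x\in Y}\max_\lambda\frac{p_x(\lambda)}{Z(\lambda)}=\Omega(|U_v|/k),\qquad Z=\sum_{x\in Y}p_x.\tag{12}$$

Write the weights of the retained routes into $Y$ as $e^{f_\omega}$, and put $P_\omega=e^{f_\omega}/Z$. The left side of (12) is at most $\sum_\omega\max_\lambda P_\omega$. It suffices to show that this sum is $O(\ell^{d/2})$, which is immediate for $d=0$.

Let $s_i=\partial_if_\omega-\partial_i\ln Z$ and $V_i=\mathbb E s_i^2$, with expectations under $P$. Differentiation gives
$$\partial_i\ln Z=\mathbb E\,\partial_if_\omega=O(\ell),\qquad\partial_i\partial_j\ln Z=\mathbb E s_is_j+O(\ell).$$
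Integrating the second identity with $i=j$ yields $\int_\Lambda V_i=O(\ell)$. Moreover,
$$\partial_iP_\omega=P_\omega s_i,\qquad\partial_1\partial_2P_\omega=P_\omega(s_1s_2+\partial_1\partial_2f_\omega-\partial_1\partial_2\ln Z).$$
Therefore $\sum_\omega|\partial_iP_\omega|\le\sqrt{V_i}$ and $\sum_\omega|\partial_1\partial_2P_\omega|\le V_1+V_2+O(\ell)$.

On a fixed interval, $\max|f|\le C\int(|f|+|f'|)$. Apply this to $P_\omega$ in each free variable and sum over $\omega$. The result is $O(\sqrt\ell)$ for $d=1$ and $O(\ell)$ for $d=2$. □

### 5.2 Compression Lemma

A streaming algorithm must also retain how values depend on $\lambda$. We do this with counters that hold functions.

A *term* is a positive coefficient times a product of arc weights. Its length is the number of factors. Put $\gamma=1+\kappa/2$. For a sum of terms $\Phi$, let $\Phi^\gamma$ be the sum with every term multiplied by $\gamma^{\text{length}}$. Preserving $\Phi^\gamma$ will prevent compression from shifting weight to long terms.

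**Lemma 10.** *Let $\ell$ be sufficiently large, and let $\Phi$ be a sum of $N\le\ell^3$ terms of length at most $\ell$. One can keep and reweight $O((\ell\log\ell)^{d/2})$ terms so that both $\Phi$ and $\Phi^\gamma$ change by a factor within $1\pm\ell^{-2}$ throughout $\Lambda$.*

*Proof.* Write the terms as $e^{f_z}$, put $h=\ln\ell$, and choose a rational $r=\Theta(\sqrt{h/\ell})$. Partition $\Lambda$ into boxes $Q$ with centers $\lambda_Q$ and free sides between $r/2$ and $r$. For each box, group the terms by $\nabla f_z(\lambda_Q)$, rounded to a grid of mesh $\ell r$.

Fix a $(1/\ell)$-net in each box. Call a group *active* if one of its terms is at least $\ell^{-6}\Phi$ at a net point of its box. The gradients of $f_z$ and $\ln\Phi$ are $O(\ell)$. So every term of an inactive group is $O(\ell^{-6})\Phi$ throughout that box.

**There are $O(r^{-d})$ active groups in total.** For each, choose a witnessing term $z$ and point $\lambda$, and put $G=\nabla f_z(\lambda)$. Let $M=\Theta(\ell)$ bound all Hessian norms. Two witnesses satisfy $f_z(\lambda)\ge f_{z'}(\lambda)-6h$ and $f_{z'}(\lambda')\ge f_z(\lambda')-6h$. Adding these and applying Taylor's theorem gives
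$$\langle G-G',\lambda-\lambda'\rangle\ge-12h-M|\lambda-\lambda'|^2.$$
The points $y=\lambda+G/(4M)$ lie in a bounded set and satisfy
$$|y-y'|^2\ge\frac{|\lambda-\lambda'|^2}{2}+\frac{|G-G'|^2}{16M^2}-\frac{6h}{M}.$$
If two of them lie in one cube of side $r$, then $|\lambda-\lambda'|=O(r)$ and $|G-G'|=O(\ell r)$. Gradients vary by $O(\ell r)$ within a box. So each such cube accounts for $O(1)$ boxes and $O(1)$ rounded gradients, which proves the count.

**Each active group needs $O(h^d)$ equations.** In a group with box $Q$ and rounded gradient $\bar G$, write
$$e^{f_z(\lambda)}=e^{f_z(\lambda_Q)}\,e^{\langle\bar G,\lambda-\lambda_Q\rangle}\,E_z(\lambda).$$
On the complex polydisc of radius $2r$ about $\lambda_Q$, we have $|\ln E_z|=O(\ell r^2)=O(h)$. By Cauchy's estimates, a Taylor polynomial $\tilde E_z$ of degree $O(h)$ approximates $E_z$ on $Q$ with relative error $\ell^{-6}$.

We seek multipliers $\xi_z\ge0$. For each active group, require the polynomial $\sum_z\xi_ze^{f_z(\lambda_Q)}\tilde E_z$, summed over the group, to be the same as for $\xi\equiv1$. Add the corresponding equations for $\Phi^\gamma$, and require $\sum_z\xi_z=N$.

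This is a system of $O(r^{-d}h^d)=O((\ell h)^{d/2})$ linear equations with the nonnegative solution $\xi\equiv1$. By Carathéodory's theorem, it has a nonnegative solution with at most that many nonzero entries.

On each box, the active groups are preserved with relative error $O(\ell^{-6})$. The inactive groups contribute $O(N\ell^{-6})\Phi$ both before and after reweighting. The total relative error is $O(\ell^{-3})\le\ell^{-2}$, and the same holds for $\Phi^\gamma$. □

For rational coefficients of $\operatorname{poly}(\ell)$ bits, all these equations are rational, and the compression takes $\operatorname{poly}(\ell)$ time.

### 5.3 Single-Scan Algorithm

Choose an integer $\ell=\Theta(L)$ with a sufficiently large constant. Choose $s_*=O(\log\ell)$ so that capping $s$ at $s_*$ changes each arc weight by a factor within $1\pm\ell^{-2}$.

- **Data Structure.** Draw $O(\log n)$ independent hash functions from a pairwise independent family. Each maps temporal nodes to $O(k)$ buckets. Every graph node stores one counter for each hash function and bucket. A counter is a sum of terms, initially empty.
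- **Update.** For each of the two new states, run Algorithm 1 on every counter, using the counters from before the interaction.
- **Query.** Evaluate the counters of $v$ at $\lambda$. Estimate each node–timestamp pair by the minimum of its counters, and return the $k$ largest estimates in order.

**Algorithm 1: Updating one counter at state $u$**

1. Cap $s$ at $s_*$ and form $a_s\Phi_{u'}+b_s\Phi_{u''}$.
2. Add the term $\alpha b_s$ if $x_u$ hashes to this bucket.
3. Delete the terms of length greater than $\ell$, and apply Lemma 10.
4. Round each coefficient to floating point with relative error $\ell^{-2}$. Delete the terms with coefficient below $e^{-\ell}$.

### 5.4 Theoretical Guarantees

**Theorem 11 (Space Upper Bound).** *Let $d\in\{0,1,2\}$ and $k\le n$, and let the stream length be bounded by a fixed polynomial in $n$. The algorithm stores $O(kL^{d/2}\log^3L)$ words per node. For every fixed stream, with probability at least $1-1/n$, its answers are $\delta$-accurate simultaneously for all nodes, all times and all $\lambda\in\Lambda$.*

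*Proof.* **Counter error.** Step 3 receives $O(\ell\log\ell)\le\ell^3$ terms, so Lemma 10 applies. Capping, compression and rounding together change a counter by a factor within $1\pm\eta$, where $\eta=4\ell^{-2}$. The same holds for $\Phi^\gamma$.

For large $\ell$ we have $(1+\eta)\gamma(1-\kappa)\le1-\kappa/4$ and $(1+\eta)\gamma\le2$. Induction over the states gives $\Phi^\gamma\le8/\kappa$, including just before the deletions. The deletions in one update therefore remove at most
$$\zeta=(8/\kappa)\gamma^{-\ell}+\ell^3e^{-\ell}=e^{-\Omega(\ell)}.$$

Let $X$ be the counter's bucket. Unrolling the updates along the state graph gives
$$\sum_\omega(1-\eta)^{|\omega|}w(\omega)-\zeta/\kappa\;\le\;\Phi_u\;\le\;\sum_\omega(1+\eta)^{|\omega|}w(\omega),$$
where $\omega$ ranges over routes from $u$ into $X$, with lengths $|\omega|$ and weights $w(\omega)$. Routes longer than $\ell$ contribute $e^{-\Omega(\ell)}$ to either sum. Hence, throughout $\Lambda$,
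$$\Phi_u=(1\pm O(1/\ell))\,\pi_u(X)\pm e^{-\Omega(\ell)}.\tag{13}$$

**Hashing error.** Let $\delta'$ be a small constant multiple of $\delta$. Fix a state, a node–timestamp pair $x$, and a point $\lambda'$ of a grid of mesh $c/\ell$. By Lemma 1(2), $O(k)$ buckets ensure that each hash function has both of the following properties with probability at least $1/2$:

- No other top-$k$ element shares the bucket of $x$.
- The remaining elements of that bucket have total value at most $\delta'\theta_k^{\lambda'}$.

There are polynomially many triples of a state, a pair and a grid point. With probability at least $1-1/n$, every triple has such a hash function.

Now let $\lambda\in\Lambda$, let $\lambda'$ be the nearest grid point, and put $\theta^*=\max\{\theta_k^\lambda,\varepsilon_0\}$. Our constants can be chosen so that Lemma 1(3) has factor at most $2$ and additive term at most $\delta'\varepsilon_0$. Then $\theta_k^{\lambda'}\le3\theta^*$, and the elements colliding with $x$ under the good hash function have total value at most $7\delta'\theta^*$ at $\lambda$. Every bucket of $x$ has value at least $\pi(x)$. Together with (13), this gives
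$$|\hat\pi(x)-\pi(x)|\le\tfrac{\delta}{10}\bigl(\pi(x)+\theta^*\bigr)\quad\text{for all }x.\tag{14}$$

If $j\le k$ and $\theta_j>\varepsilon$, then $\theta_j\ge\theta^*$. By (14), at least $j$ estimates are at least $(1-\delta/5)\theta_j$. Applying (14) to the $j$-th returned element gives $\pi(x_j)\ge(1-2\delta/5)\theta_j\ge\theta^*/2$. Its estimation error is therefore at most $\delta\pi(x_j)$.

**Space.** A term is specified by $O(\log\ell)$ exponents, each at most $\ell$, and one coefficient. The coefficient lies between $e^{-\ell}$ and $(8/\kappa)\kappa^{-\ell}$, so it takes $O(\log\ell)$ bits. A term thus takes $O(\log^2\ell)$ bits. Each node has $O(k\log n)$ counters with $O((\ell\log\ell)^{d/2})$ terms each. The hash functions add $O(\log^2n)$ bits in total. □

**Complexity.** An update takes $k\cdot\operatorname{poly}(L,\log n)$ time, and a compression uses $\operatorname{poly}(L)$ scratch space. A query enumerates all node–timestamp pairs, so it is far slower than a SANTA query.

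**Implication of Theorem 11.** Under the hypotheses of Theorem 7, the upper and lower space bounds differ by a factor $O(\log^4L)$. By Theorem 8, the sketch is smaller than every covering ensemble by a factor $\Omega(L^{d/2}/\log^3L)$.

## 6 RELATED WORK

**Temporal Personalized PageRank.** T-PPR, the recurrence (1), SANTA and the use of ensembles are due to Li et al. [12]. Their guarantees concern one parameter pair. Recent work on time-decayed PPR for link prediction [8] maintains the historical graph and propagates over it. To our knowledge, no earlier space bound addresses T-PPR parameters chosen after the scan.

**Dependence on the Damping Factor.** Boldi et al. [2] study static PageRank as a function of its damping factor. The closest result to our construction is by Bressan and Peserico [3]. They show that the top $k$ nodes can take all $k!$ orders within an arbitrarily short interval of damping factors. Their theorem concerns exact order. Theorems 6–9 concern membership in the top $k$, and our lower bounds survive every constant approximation factor.

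**Sketches and Space Bounds.** Sarlós et al. [15] pass Count-Min sketches [5] through the decomposition of static PPR, and prove space lower bounds for a fixed damping factor. Our algorithm follows that scheme with function-valued counters. Bounding the error by the mass outside the top $k$ is standard [1]. Streaming lower bounds for random walks on static graphs appear in [9, 11]. Sketches that accept a decay function at query time are known for aggregates of a single stream [6], where weights depend on age rather than on paths.

**Techniques.** The exponent $d/2$ and the use of separated caps on a curved surface go back to convex approximation [7]. The change of variables in Lemma 10 is Minty's parametrization of monotone sets [13], and moment matching by Carathéodory's theorem is a standard coreset method [10]. Theorem 9 combines Clarkson–Shor sampling [4] with a bound on a sum of maximum likelihoods, a quantity familiar from universal coding [14].

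## 7 CONCLUSION

We have determined, up to powers of $\log L$, the memory cost of choosing T-PPR parameters after a single scan. For a fixed interior box and under the size assumptions of Theorems 7 and 11, each free parameter costs a factor $\sqrt L$. Fixed ensembles of exact lists pay a factor $L$. Without a score floor, the optimal space is $\tilde\Theta(k^{3/2})$ words per node for one free parameter and $\tilde\Theta(k^2)$ for two. Removing the remaining logarithmic factors, and reaching this space with SANTA's speed, are left open.
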